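# NECESSARY AND SUFFICIENT CONDITIONS FOR LINEAR CONVERGENCE OF THE GRADIENT PROJECTION METHOD FOR LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable variational inequality with a monotone Lipschitz mapping in a real Hilbert space. We prove that the gradient projection method converges linearly for some constant stepsize, uniformly in the starting point, if and only if the projection-type error bound holds and the problem does not contain arbitrarily accurate copies of a planar rotation around its solutions. Every sufficiently small stepsize then works. Co-coercivity is not assumed. If rotations are excluded uniformly over all constant perturbations of the mapping, then for small stepsizes the iterates converge weakly and the last-iterate residual is $O(1/k)$, without any error bound. This condition is also necessary for such an estimate to hold uniformly over those perturbations. Applications to saddle point problems and nonlinear semigroups are given.

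**Keywords.** Convergence rate; Error bound; Gradient projection method; Maximal monotone operator; Saddle point problem; Variational inequality.

## 1. Introduction

The gradient projection method $u^{k+1}=P_K(u^k-\lambda F(u^k))$ is the most elementary scheme for a variational inequality (VI). Monotonicity of $F$ does not make it converge [2, Example 12.1.3]. If $K$ is the plane and $F$ is the rotation by a right angle, the iterates spiral outwards for every $\lambda>0$. One therefore either changes the method, as in the extragradient scheme analyzed by Tseng [3], or strengthens the hypothesis.

Khanh, Vinh and Vuong [1, Theorem 4.1] proved linear convergence in Hilbert spaces when $F$ is co-coercive and the projection-type error bound holds. Error bounds are known to be necessary for linear convergence of fixed point iterations [4, 5]. Co-coercivity is not necessary, and it fails for very simple saddle point problems. Without it, however, the iteration map need not be nonexpansive, and the usual analysis breaks down.

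We determine what has to replace co-coercivity for solvable VIs with a monotone Lipschitz mapping. Call a VI *rotation-free* if, around its solutions, the graph of $F+N_K$ does not contain rescaled copies of the planar example with arbitrarily small relative error (Definition 4.1). Theorem 5.1 states that the method converges linearly for some stepsize, uniformly in the starting point, if and only if the VI satisfies the error bound and is rotation-free. Thus, under the error bound and for small stepsizes, the classical counterexample is the only obstruction. No differentiability, compactness or uniqueness of the solution is required.

Theorem 5.2 drops the error bound. If rotations are excluded uniformly for all mappings $F-b$, $b\in H$, then for small stepsizes the iterates converge weakly and $\|u^{k}-u^{k-1}\|=O(1/k)$. Conversely, such an estimate, uniform in $b$ and in the starting point, excludes rotations. For comparison, co-coercivity gives $o(1/\sqrt k)$, and that exponent cannot be improved in Hilbert spaces [6]. Our constants are independent of the dimension, but the stepsizes we certify are far smaller than those in [1].

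The closest earlier results are of two kinds. Dafermos and Slemrod [7] showed that a contraction semigroup acts by affine isometries on the convex hull of an $\omega$-limit set, and Holding and Lestas [8] showed that the limiting motions of saddle point dynamics obey linear equations. These results concern continuous time, rely on compactness, and give no rates. For linear operators, rates are characterized by resolvent bounds, as in the Gearhart–Prüss theorem [9] and the theory of analytic semigroups [10] and Ritt operators [11]. Our condition is a nonlinear counterpart of those bounds.

The proof uses the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [12, 13], and a comparison of difference schemes in the spirit of [14]. The main new step is to average a proximal sequence against positive oscillating weights. This turns each of its Fourier components into a disc close to the graph, so that Plancherel's theorem can be applied to a nonlinear problem.

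Section 2 collects the background. Section 3 compares the gradient projection method with proximal sequences. Section 4 introduces rotations and proves the Fourier estimate. Section 5 contains the two characterizations, and Section 6 illustrates them on three classes of problems.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $F:K\to H$ is monotone and Lipschitz continuous with constant $L>0$. The letter $C$ denotes absolute constants. The complexification $H_{\mathbb C}$ has the norm $\|X\|^2=\|\operatorname{Re}X\|^2+\|\operatorname{Im}X\|^2$.

The problem VI$(K,F)$ asks for $z\in K$ with $\langle F(z),u-z\rangle\ge0$ for all $u\in K$. Its solution set is Sol$(K,F)$, and $d(u)$ is the distance from $u$ to this set. If $N_K$ is the normal cone mapping, then $F+N_K$ is maximal monotone [15, Theorem 3] and its zeros are the solutions.

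We use the following facts about a maximal monotone operator $A$ [16]. For $\theta>0$, the operator $\theta I+A$ is onto. The resolvents $(I+\lambda A)^{-1}$ are nonexpansive, $A^{-1}(0)$ is closed and convex, and the graph $\operatorname{gph}A$ is sequentially closed in the weak–strong topology.

**Definition 2.1.** (See [1]) A solvable VI$(K,F)$ satisfies the *error bound* with constant $\eta>0$ if
$$d(u)\le\eta\|u-P_K(u-F(u))\|\quad\forall u\in K.\tag{2.1}$$

If $y\in F(x)+N_K(x)$, then $x=P_K(x+y-F(x))$. Hence (2.1) gives
$$d(x)\le\eta\|y\|\quad\forall (x,y)\in\operatorname{gph}(F+N_K).\tag{2.2}$$
By [17, Lemma 1] (see [1, Proposition 4.1], applied to $\lambda F$),
$$\|u-P_K(u-\lambda F(u))\|\le\max\{1,\lambda\}\,\|u-P_K(u-F(u))\|.\tag{2.3}$$

**Definition 2.2.** A *proximal sequence* of a maximal monotone $A$ with step $\lambda$ is a sequence $(x_k,v_k)\in\operatorname{gph}(\lambda A)$, $k\ge0$, such that $x_k=x_{k-1}-v_k$ for $k\ge1$.

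Each point of $\operatorname{gph}(\lambda A)$ starts exactly one such sequence, given by $x_k=(I+\lambda A)^{-1}x_{k-1}$. For $k\geq1$ and every zero $z$ of $A$, monotonicity gives
$$\|x_k-z\|^2+\|v_k\|^2\le\|x_{k-1}-z\|^2,\qquad \|v_k\|^2+\|v_k-v_{k-1}\|^2\le\|v_{k-1}\|^2.\tag{2.4}$$

The next fact combines two results of [12, 13].

**Proposition 2.1.** *Let $B$ be maximal monotone, let $(x_j,v_j)_{j\in\mathbb Z}$ be a bounded family in $\operatorname{gph}B$, and let $p_j\ge0$ with $\sum p_j=1$. Put*
$$\bar x=\sum p_jx_j,\qquad\bar v=\sum p_jv_j,\qquad\varepsilon=\frac12\sum_{j,l}p_jp_l\langle v_j-v_l,x_j-x_l\rangle .$$
*For each $\theta>0$ there is $(x',v')\in\operatorname{gph}B$ with $\theta\|x'-\bar x\|=\|v'-\bar v\|\le\sqrt{\theta\varepsilon}$.*

*Proof.* Choose $(x',v')\in\operatorname{gph}B$ with $\theta x'+v'=\theta\bar x+\bar v$. Then
$$0\le\sum p_j\langle v_j-v',x_j-x'\rangle=\varepsilon-\theta\|x'-\bar x\|^2.\qquad\square$$

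## 3. The Gradient Projection Method

**Algorithm 3.1**

**Data:** $u^0\in K$ and $\lambda>0$.

**Step $k\ge0$:** Set $u^{k+1}=T(u^k)$, where $T(u):=P_K(u-\lambda F(u))$.

We call the algorithm *linearly convergent* with stepsize $\lambda$ if there are $R>0$ and $q\in\,]0,1[$ such that, for every $u^0\in K$, some $u^*\in\mathrm{Sol}(K,F)$ satisfies
$$\|u^k-u^*\|\le Rq^k\,d(u^0)\quad\forall k\ge0.\tag{3.1}$$
This is the type of estimate proved in [1].

Let $A=F+N_K$ and $\ell=\sqrt{1+\lambda^2L^2}$. Both $I-\lambda F$ and $T$ are $\ell$-Lipschitz. For $k\ge1$ put
$$s_k=\|u^k-u^{k-1}\|,\qquad n^k=\frac{u^{k-1}-u^k}{\lambda}-F(u^{k-1})\in N_K(u^k),\qquad y^k=F(u^k)+n^k.$$
Then $y^k\in A(u^k)$ and
$$u^k+\lambda y^k=u^{k-1}+\lambda(F(u^k)-F(u^{k-1})),\qquad\lambda\|y^k\|\le(1+\lambda L)s_k.\tag{3.2}$$

The following inequality replaces Fejér monotonicity.

**Proposition 3.1.** *For $(x,y)\in\operatorname{gph}A$ and $k\ge1$,*
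$$2\langle u^{k+1}-u^k+\lambda y,\,u^k-x\rangle\le\ell^2s_k^2-s_{k+1}^2.\tag{3.3}$$
*Equivalently,*
$$\|u^{k+1}-x\|^2\le\|u^k-x\|^2+2\lambda\langle y,x-u^k\rangle+\ell^2s_k^2.\tag{3.4}$$

*Proof.* Write $y=F(x)+n$ with $n\in N_K(x)$. The left side of (3.3), divided by $2\lambda$, equals
$$-\langle F(u^k)-F(x),u^k-x\rangle+\langle n,u^k-x\rangle+\langle n^{k+1},x-u^{k+1}\rangle+\langle n^{k+1},u^{k+1}-u^k\rangle.$$
The first three terms are nonpositive. The last is at most $\langle n^{k+1}-n^k,u^{k+1}-u^k\rangle$. Since
$$\lambda(n^{k+1}-n^k)=(I-\lambda F)u^k-(I-\lambda F)u^{k-1}-(u^{k+1}-u^k),$$
the left side of (3.3) is at most $2\ell s_ks_{k+1}-2s_{k+1}^2\le\ell^2s_k^2-s_{k+1}^2$. $\square$

**Corollary 3.1.** *Let $m\ge1$, and let $(x_j,v_j)$ be the proximal sequence starting at $(u^m,\lambda y^m)$. If $s_k\le S$ for $m\le k\le m+n$, then*
$$\|u^{m+n}-x_n\|\le\min\{\ell\sqrt n,\ \lambda Ln\}\,S.\tag{3.5}$$

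*Proof.* Taking $(x,\lambda y)=(x_{j+1},v_{j+1})$ in (3.4) gives
$$\|u^{m+j+1}-x_{j+1}\|^2\le\|u^{m+j}-x_j\|^2+\ell^2S^2.$$
This proves the first bound. The second follows from (3.2) and the nonexpansiveness of the resolvent. $\square$

## 4. Rotations

**Definition 4.1.** Let $A$ be maximal monotone, $(z,b)\in\operatorname{gph}A$, $\delta\in\,]0,1/16]$ and $\omega>0$. We say that $A$ has a *$\delta$-rotation of frequency $\omega$ at $(z,b)$* if there is $X\in H_{\mathbb C}\setminus\{0\}$ such that, for each $c\in\mathbb C$ with $|c|\le1$, some $(x(c),y(c))\in\operatorname{gph}A$ satisfies
$$\|x(c)-z-\operatorname{Re}(cX)\|\le\delta\|X\|,\qquad\|y(c)-b-\omega\operatorname{Re}(icX)\|\le\delta\omega\|X\|.\tag{4.1}$$
We always take $(x(0),y(0))=(z,b)$.

(a) VI$(K,F)$ is *rotation-free* if, for some constant $\delta$, the operator $F+N_K$ has no $\delta$-rotation at any point $(z,0)$ with $z\in\mathrm{Sol}(K,F)$.

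(b) $A$ is *uniformly rotation-free* if, for some constant $\delta$, it has no $\delta$-rotation at any point of its graph.

For $A=F+N_K$, property (b) says that all the problems VI$(K,F-b)$ are rotation-free with a common constant. Replacing $A$ by $\lambda A$ multiplies frequencies by $\lambda$ and leaves $\delta$ unchanged.

**Lemma 4.1.** *Given a $\delta$-rotation, put $(a_j,w_j)=(x(i^j),y(i^j))$ for $j\in\mathbb Z/4\mathbb Z$. Then:*

(a) $\langle y(c)-y(c'),x(c)-x(c')\rangle\le18\delta\omega\|X\|^2$ *for* $|c|,|c'|\le1$;

(b) $\|a_{j+1}-a_j\|\le2\|X\|$ *and* $\sum_j\langle w_j,a_{j+1}-a_j\rangle\ge\omega\|X\|^2$;

(c) *if $A=F+N_K$, then $\omega\|X\|\le2\sum_j\|F(a_j)-F(z)\|$, and so $\omega\le9L$;*

(d) *if, in addition, $b=0$ and (2.1) holds, then $\omega\ge1/(5\eta)$.*

*Proof.* By scaling, assume $\|X\|=1$. Write $e(c)=\operatorname{Re}(cX)$, so that
$$\|e(c)\|^2+\|e(ic)\|^2=|c|^2.\tag{4.2}$$

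(a) The inner product is within $9\delta\omega$ of $\omega\langle e(i(c-c')),e(c-c')\rangle$. This number changes sign when $(c,c')$ is replaced by $(ic,ic')$. The two inner products are nonnegative, and their sum is therefore at most $18\delta\omega$.

(b) We have $\|a_{j+1}-a_j\|\le\sqrt2+2\delta$. The sum does not change if $b$ is subtracted from each $w_j$. It is then within $16\delta\omega$ of
$$\omega\sum_j\langle e(i^{j+1}),e(i^{j+1})-e(i^j)\rangle=2\omega.$$

(c) Since $w_j-F(a_j)\in N_K(a_j)$, the sum in (b) is at most $\sum_j\langle F(a_j)-F(z),a_{j+1}-a_j\rangle$. Also $\|a_j-z\|\le17/16$.

(d) For every solution $z'$ we have $\langle w_j,z'-a_j\rangle\le0$. Choosing $z'$ nearest to $a_{j+1}$ and using (2.2) gives $\langle w_j,a_{j+1}-a_j\rangle\le\eta\|w_j\|\|w_{j+1}\|$. Hence $\omega\le5\eta\omega^2$. $\square$

The proof of (a) also shows that the ellipse $\{\operatorname{Re}(cX):|c|\le1\}$ is a disc up to a relative error $O(\delta)$. So (4.1) does describe a copy of the planar rotation.

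**Example 4.1.** *Linear mappings.* Let $K=H$ and let $F=Q$ be bounded, linear and monotone. A vector $X\ne0$ with $\|(Q-i\omega)X\|\le\delta\omega\|X\|$ gives a $\delta$-rotation. Conversely, given a $\delta$-rotation, the vector $X'=x(1)-z+i(x(-i)-z)$ satisfies this inequality with $4\delta$. Both parts of Definition 4.1 thus reduce to the classical bound $\|(Q-i\omega)X\|\ge\mathrm{const}\cdot\omega\|X\|$.

**Example 4.2.** *Co-coercive mappings.* Suppose that (2.1) holds and that, for some $\mu>0$,
$$\langle F(u)-F(z),u-z\rangle\ge\mu\|F(u)-F(z)\|^2\quad\forall u\in K,\ z\in\mathrm{Sol}(K,F).$$
For a $\delta$-rotation at a solution, Lemma 4.1(a), (c), (d) give $1/(5\eta)\le\omega\le1152\,\delta/\mu$. Hence the VI is rotation-free. This includes the setting of [1].

**Example 4.3.** *Subdifferentials.* If $A$ is the subdifferential of a proper, lower semicontinuous, convex function, the sum in Lemma 4.1(b) is nonpositive. So $A$ is uniformly rotation-free with $\delta=1/16$.

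The next lemma converts the absence of rotations into an inequality for Fourier coefficients.

**Lemma 4.2.** *In Proposition 2.1, let $\chi_j\in\mathbb C$ satisfy $|\chi_j|\le1$ and $\sum p_j\chi_j=0$. Put $X=\sum p_j\chi_jx_j$ and $Y=\sum p_j\chi_jv_j$.*

(a) *If $B$ has no $\delta$-rotation of frequency $\theta$ at any point, then*
$$\delta\theta\|X\|\le\|Y-i\theta X\|+3\sqrt{\theta\varepsilon}.$$

(b) *Suppose that $\operatorname{dist}(x,B^{-1}(0))\le\tau\|v\|$ on $\operatorname{gph}B$, and that $B$ has no $\delta$-rotation of frequency $\theta$ at any point $(z,0)$. Then*
$$\delta\theta\|X\|\le\|Y-i\theta X\|+(3+\tau\theta)\big(\sqrt{\theta\varepsilon}+\|\bar v\|\big).$$

*Proof.* For $|c|\le1$, the weights $p_j(1+\operatorname{Re}(c\chi_j))$ lie in $[0,2p_j]$ and sum to one. Their means are $\bar x+\operatorname{Re}(cX)$ and $\bar v+\operatorname{Re}(cY)$. All terms in the definition of $\varepsilon$ are nonnegative, so the corresponding quantity for these weights is at most $4\varepsilon$. Proposition 2.1 gives $(x(c),y(c))\in\operatorname{gph}B$ with
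$$\theta\|x(c)-\bar x-\operatorname{Re}(cX)\|=\|y(c)-\bar v-\operatorname{Re}(cY)\|\le2\sqrt{\theta\varepsilon}.$$
If there is no $\delta$-rotation of frequency $\theta$ at $(z,b)\in\operatorname{gph}B$, it follows that
$$\delta\theta\|X\|\le\|Y-i\theta X\|+2\sqrt{\theta\varepsilon}+\max\{\theta\|\bar x-z\|,\|\bar v-b\|\}.$$
Let $(x',v')$ be given by Proposition 2.1 for the weights $p_j$. For (a), take $(z,b)=(x',v')$. For (b), take $b=0$ and the zero $z$ nearest to $x'$, and use $\|x'-z\|\le\tau(\|\bar v\|+\sqrt{\theta\varepsilon})$. $\square$

**Proposition 4.1.** *Let $A$ be maximal monotone with a zero. In each of the two cases below, every proximal sequence with step $\lambda$ satisfies*
$$\sum_{k\ge1}\|v_{k+h}-v_k\|^2\le\kappa h\|v_0\|^2\quad\forall h\ge1.\tag{4.3}$$

(a) *$A$ is uniformly rotation-free with constant $\delta$, the step $\lambda>0$ is arbitrary, and $\kappa=C\delta^{-6}$.*

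(b) *$A=F+N_K$, the VI is rotation-free with constant $\delta$, and (2.1) holds with $\eta\ge1/L$. With $\Lambda=10\eta L$ and $\delta'=\delta/(3+\Lambda)$, the step satisfies $20\lambda L\le\delta'$, and $\kappa=C\Lambda^8(\delta')^{-10}$.*

*Proof.* **Step 1. Reduction to a frequency estimate.** Put $V=\|v_0\|$ and $(x_k,v_k)=(x_0,v_0)$ for $k<0$. Let $g_k=x_{k-1}-x_k$, so that $g_k=v_k$ for $k\ge1$ and $g_k=0$ otherwise. By (2.4), $(x_k)$ is bounded, $\|v_k\|\le V$, and $g\in\ell^2(\mathbb Z;H)$.

Write $\hat g(\xi)=\sum g_ke^{ik\xi}$, and for $J\subset[0,\pi]$ put
$$E(J)=\frac1\pi\int_J\|\hat g(\xi)\|^2d\xi .$$
Since $\|\hat g\|$ is even, $E_0:=E([0,\pi])=\sum\|g_k\|^2$. By Plancherel's theorem, the left side of (4.3) is at most
$$\int_0^\pi\min\{4,h^2\xi^2\}\,dE(\xi)=\int_0^{2/h}2h^2\theta\,E([\theta,\pi])\,d\theta.$$
It therefore suffices to prove
$$E([\theta,\pi])\le\frac{\kappa V^2}{4\theta}\quad\forall\theta\in\,]0,\pi].\tag{4.4}$$

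We record two consequences of monotonicity. First, (2.4) gives $\sum\|g_{k+1}-g_k\|^2\le2V^2$, and hence
$$E([\theta,\pi])\le CV^2/\theta^2.\tag{4.5}$$
Second, for $h\geq1$,
$$\sum_{k\in\mathbb Z}\langle v_k-v_{k+h},x_k-x_{k+h}\rangle\le3h^2V^2.\tag{4.6}$$
Indeed, put $D_k=x_k-x_{k+h}$, so that $\|D_k\|\le hV$. For $k\ge1$ the summand is
$$\langle D_{k-1}-D_k,D_k\rangle\le\tfrac12(\|D_{k-1}\|^2-\|D_k\|^2).$$
For $-h<k\le0$ it is at most $2hV^2$, and for $k\le-h$ it vanishes.

**Step 2. The weights.** Let $0<r\le1$. Let $\varphi$ be a positive multiple of $\cos(\pi\xi/r)$ on $[-r/2,r/2]$ and zero on the rest of $[-\pi,\pi]$, normalized to have mean square one. Let $p_j$ be the squares of its Fourier coefficients. Then
$$p_j=p_{-j}\ge0,\qquad\sum p_j=1,\qquad\sum j^2p_j=\pi^2/r^2.\tag{4.7}$$
The function $P(\xi)=\sum p_je^{ij\xi}$ is the normalized convolution $\varphi*\varphi$, known as the Bohman window. It vanishes for $r\le|\xi|\le\pi$. By (4.7), $|P|\le1$ and $P(\xi)\ge1/2$ for $|\xi|\le r/4$.

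**Step 3. One frequency band.** Let $0<\beta\le1$, $0<\theta\le\beta/2$ and $0<r\le\beta\theta/4$. For each $k$, consider the family $(x_{k+j},v_{k+j})_{j}$ in the graph of $B=\lambda A$, with weights $p_j$ and $\chi_j=e^{ij\theta}$. We have $\sum p_j\chi_j=P(\theta)=0$. Denote the quantities in Lemma 4.2 by $\bar v_k,\varepsilon_k,X_k,Y_k$.

We claim that if $\sigma\in\{0,1\}$ and
$$\beta\theta\|X_k\|\le\|Y_k-i\theta X_k\|+3\sqrt{\theta\varepsilon_k}+\sigma\|\bar v_k\|\quad\forall k\ge1,\tag{4.8}$$
then
$$E([\theta,\theta+r/4])\le\frac C{\beta^{2}}\left(\frac{\theta^2V^2}{r^3}+\sigma E([0,r])\right).\tag{4.9}$$

Write $\|\cdot\|_2$ for the norm of $\ell^2(\mathbb Z;H_{\mathbb C})$. The sequence
$$G_k=X_{k-1}-X_k=\sum p_j\chi_jg_{k+j}$$
has the transform $\hat G(\xi)=P(\theta-\xi)\hat g(\xi)$, supported in $[\theta-r,\theta+r]\subset\,]0,\pi[$. Also $X_k\to0$ as $k\to-\infty$, by dominated convergence. Thus $(X_k)$ is the square summable sequence with transform $\hat G(\xi)/(e^{i\xi}-1)$, since the two have the same increments and the same limit at $-\infty$. On the support, $|e^{i\xi}-1-i\theta|\le r+\theta^2/2\le\beta\theta/2$. Hence
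$$\|G-i\theta X\|_2\le\tfrac12\beta\theta\|X\|_2.\tag{4.10}$$

By (4.6) and (4.7), $\sum_k\varepsilon_k\le3\pi^2V^2/r^2$.

For $k\ge1$, both $\|Y_k-G_k\|$ and $\|\bar v_k-\sum_j p_jg_{k+j}\|$ are at most $V\sum_{j\ge k}p_j$. The sum of the squares of these bounds is at most $V^2\sum|j|p_j\le\pi V^2/r$. Moreover,
$$\sum_k\Big\|\sum_jp_jg_{k+j}\Big\|^2\le E([0,r]).$$

For $k\le0$, we have $X_k=\sum p_j\chi_j(x_{k+j}-x_0)$, so $\|X_k\|\le V\sum p_j(k+j)_+$. The Minkowski and Jensen inequalities give
$$\Big(\sum_{k\le0}\|X_k\|^2\Big)^{1/2}\le V\sum p_j|j|^{3/2}\le V(\pi/r)^{3/2}.$$

Take $\ell^2$ norms in (4.8), add the terms with $k\le0$, and use $r\le\theta$. We obtain
$$\beta\theta\|X\|_2\le\tfrac12\beta\theta\|X\|_2+C\theta Vr^{-3/2}+\sigma E([0,r])^{1/2}.$$
Finally, $E([\theta,\theta+r/4])\le8\|G\|_2^2\le32\theta^2\|X\|_2^2$ by (4.10). This proves (4.9).

**Step 4. Case (a).** By Lemma 4.2(a), (4.8) holds with $\beta=\delta$ and $\sigma=0$. Given $\theta$, put $t_n=\theta(1+\delta/16)^n$. For $t_n\le\delta/2$, apply (4.9) at the frequency $t_n$ with $r=\delta t_n/4$:
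$$E([t_n,t_{n+1}])\le C\delta^{-5}V^2/t_n.$$
Sum over $n$, and use (4.5) on $[\max\{\theta,\delta/2\},\pi]$. This gives
$$E([\theta,\pi])\le C\delta^{-6}V^2/\theta,\tag{4.11}$$
which is (4.4). Note that (4.11) only uses the absence of $\delta$-rotations of $\lambda A$ with frequency at least $\theta$.

**Step 5. Case (b).** Put $\tau=\eta/\lambda$ and $\theta_1=10\lambda L$. Then $\tau\theta_1=\Lambda$ and $\theta_1\le\delta'/2$.

*High frequencies.* By Lemma 4.1(c), $\lambda A$ has no $\frac1{16}$-rotation of frequency at least $\theta_1$ at any point. Step 4 gives
$$E([\theta,\pi])\le CV^2/\theta\quad\text{for }\theta\ge\theta_1.\tag{4.12}$$

*Low frequencies.* By (2.4) and (2.2), $\|x_k-x_{k+h}\|\le2d(x_k)\le2\tau\|v_k\|$. The left side vanishes for $k\le-h$. Hence
$$\sum_k\|g_{k+1}+\dots+g_{k+h}\|^2\le4\tau^2(E_0+hV^2).$$
Given $s\in\,]0,1]$, choose $h=\lfloor\pi/s\rfloor$. Since $|\sum_{j=1}^he^{ij\xi}|\ge2h/\pi$ on $[0,s]$,
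$$E([0,s])\le C\tau^2(s^2E_0+sV^2).\tag{4.13}$$
Choose $\theta_0=c_0/\tau$, with an absolute constant $c_0\in\,]0,1]$ so small that $E([0,\theta_0])\le E_0/4+C\tau V^2$.

*Middle frequencies.* Put $r=c_1(\delta')^2/(\Lambda\tau)$, where $0<c_1\le c_0/4$. For $\theta\in[\theta_0,\theta_1]$, Lemma 4.2(b) gives (4.8) with $\beta=\delta'$ and $\sigma=1$. Cover $[\theta_0,\theta_1]$ by at most $5\theta_1/r$ bands of the form (4.9). With (4.13), we get
$$E([\theta_0,\theta_1])\le\frac{C\theta_1}{(\delta')^2r}\left(\frac{\theta_1^2V^2}{r^3}+\tau^2r^2E_0+\tau^2rV^2\right).$$
The coefficient of $E_0$ is $Cc_1$. Fix the absolute constant $c_1$ so that it is at most $1/4$.

Adding the three ranges and using $E_0<\infty$ yields
$$E_0\le C\Lambda^7(\delta')^{-10}\tau V^2=C\Lambda^8(\delta')^{-10}V^2/\theta_1.$$
This proves (4.4) for $\theta\le\theta_1$, and (4.12) covers the other values. $\square$

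**Corollary 4.1.** *If a proximal sequence satisfies (4.3), then for all $(x,v)\in\operatorname{gph}(\lambda A)$ and all integers $n,h\ge1$,*
$$\|v_n\|\le\|v\|+\frac{2\|x_0-x\|}{h}+\sqrt{\frac{\kappa h}{n}}\,\|v_0\|.\tag{4.14}$$

*Proof.* Let $m_k=(x_k-x_{k+h})/h$, the mean of $v_{k+1},\dots,v_{k+h}$. By (4.3) and convexity, $\sum_{k\ge1}\|v_k-m_k\|^2\le\kappa h\|v_0\|^2$. So $\|v_k-m_k\|\le\sqrt{\kappa h/n}\,\|v_0\|$ for some $k\in\{1,\dots,n\}$.

The proximal sequence starting at $(x,v)$ stays within $\|x_0-x\|$ of $(x_k)$ and has steps of length at most $\|v\|$. Thus $\|m_k\|\le\|v\|+2\|x_0-x\|/h$. Finally, $\|v_n\|\le\|v_k\|$. $\square$

The coefficient of $\|v\|$ in (4.14) is exactly one. This lets us apply the estimate at arbitrarily many time scales in succession.

## 5. Convergence Rate of the Gradient Projection Method

In this section $A=F+N_K$. Both characterizations pass through the estimate
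$$\|u^k-u^{k-1}\|\le\frac{M}{k}\,d(u^0)\qquad\forall k\ge1,\ \forall u^0\in K.\tag{5.1}$$

**Proposition 5.1.** *For every $\kappa\ge1$ there is $M\in[1,C\kappa^3]$ with the following property. Suppose that* VI$(K,F)$ *is solvable, that $\lambda L\le1/M$, and that all proximal sequences with step $\lambda$ satisfy (4.3). Then (5.1) holds and $\{u^k\}$ converges weakly to a solution $u^*$. If (2.1) also holds, then*
$$\|u^k-u^*\|\le6M\,2^{-\lfloor k/N_\eta\rfloor}d(u^0),\qquad N_\eta=\lceil4M\eta/\lambda\rceil.\tag{5.2}$$

*Proof.* Put $\epsilon=1/40$. Let $N_0$ be a power of two in $[C_0\kappa^3,2C_0\kappa^3]$, where $C_0$ is a large absolute constant, and set $M=80N_0$. Let $z$ be a solution and $\rho=\|u^0-z\|$. We show that $ks_k\le16N_0\rho$ for all $k$.

Since $\ell^{4N_0}\le2$, we have $\|u^k-z\|\le2\rho$ and $s_k\le4\rho$ for $k\le4N_0$. It remains to consider an index $k>4N_0$ with
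$$ks_k=W:=\max_{j\le k}js_j.$$
Let $N$ be the power of two with $k/8<N\le k/4$, and put $m=k-2N+N_0$. Then $N\ge N_0$ and $m>k/2$, so $s_j\le S:=2W/k$ for $m\le j\le k$. Summing (3.4) from the index $N_0+1$, with $(x,y)=(z,0)$, gives
$$\|u^m-z\|^2\le4\rho^2+2W^2/N_0.\tag{5.3}$$

Divide $[m,k]$ into consecutive blocks of lengths $N,N/2,\dots,N_0$. At the left endpoint $j$ of the block of length $n$, start a proximal sequence at $(u^j,\lambda y^j)$ and run it for $n$ steps. By (3.2), $\|v_0\|\le2S$. Let $\alpha_n$ be the length of its last step.

On the first block, use (4.14) with $(x,v)=(z,0)$ and $h=\lceil\epsilon^2N/\kappa\rceil\le2\epsilon^2N/\kappa$. This gives
$$\alpha_N\le\frac{2\kappa\|u^m-z\|}{\epsilon^2N}+3\epsilon S.$$
On a later block of length $n$, let $(x,v)$ be the final point of the preceding proximal sequence. By (3.5), $\|x_0-x\|\le2\sqrt n\,S$. With $h=\lceil n^{2/3}\rceil$, (4.14) gives
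$$\alpha_n\le\alpha_{2n}+7\sqrt\kappa\,n^{-1/6}S.$$
These increments sum to at most $70\sqrt\kappa N_0^{-1/6}S\le\epsilon S$. On the last block, the second bound in (3.5) gives
$$s_k\le\alpha_{N_0}+2\lambda LN_0S\le\alpha_{N_0}+\epsilon S.$$
Combine these inequalities, multiply by $k$, and use (5.3):
$$W\le\frac{16\kappa}{\epsilon^2}\Big(2\rho+W\sqrt{2/N_0}\Big)+\frac W4.$$
For large $C_0$ it follows that $W\le64\kappa\epsilon^{-2}\rho\le16N_0\rho$. This proves (5.1).

Now $\sum s_k^2<\infty$. By (3.4), $\|u^k-z\|$ converges for each solution $z$, and
$$\|u^k-z\|\le3M\|u^0-z\|.\tag{5.4}$$
Since $y^k\to0$, every weak cluster point is a solution. Opial's lemma gives weak convergence.

Under (2.1), the estimates (2.2), (3.2) and (5.1) give $d(u^{N_\eta})\le2\eta s_{N_\eta}/\lambda\le d(u^0)/2$. Hence $d(u^{jN_\eta})\le2^{-j}d(u^0)$. By (5.4), all iterates from the index $jN_\eta$ onwards, and their weak limit, lie in a closed ball of radius $3M2^{-j}d(u^0)$. This proves (5.2). $\square$

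The converse holds for every stepsize.

**Proposition 5.2.** *Suppose that* VI$(K,F)$ *is solvable and that (5.1) holds for some $\lambda,M>0$. Then the VI is rotation-free, with a constant $\delta$ depending only on $M$ and $\lambda L$.*

*Proof.* Otherwise there is a sequence of problems, with the same $M$ and $\lambda L$, having $\delta$-rotations at solutions with $\delta\to0$. The symbol $o(1)$ refers to this sequence.

Replace $K$ by $(K-z)/\|X\|$ and $F(u)$ by $\lambda F(z+\|X\|u)/\|X\|$. Then $z=0$, $\|X\|=1$, $\lambda=1$, and $L$ is fixed. By Lemma 4.1(c), we may assume that $\omega\to\omega_*<\infty$. Write $e(c)=\operatorname{Re}(cX)$.

*Case 1. $\omega_*>0$.* Put $\nu=1-i\omega$ and let $|\nu c|\le1$. Write $x=x(c)$, $x'=x(\nu c)$ and $y(c)=F(x)+n$ with $n\in N_K(x)$. Lemma 4.1(a) and monotonicity give $\langle n,x-x'\rangle=o(1)$. By (4.1), $x-F(x)=x'+n+\zeta$ with $\|\zeta\|=o(1)$. The projection inequality yields
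$$\|T(x)-x'\|^2\le\langle\zeta+n,T(x)-x'\rangle\le\|\zeta\|\,\|T(x)-x'\|+\langle n,x-x'\rangle.$$
Thus $T(x(c))=x(\nu c)+o(1)$, uniformly in $c$.

Fix $k\ge1$. By (4.2), there is $c$ with $|c|=|\nu|^{-k}$ and $\|e(i\nu^{k-1}c)\|\ge|c|/\sqrt2$. Start at $u^0=x(c)$. Since $T$ is $\ell$-Lipschitz, $u^j=e(\nu^jc)+o(1)$ for $j\le k$. Hence
$$s_k\ge\omega|c|/\sqrt2-o(1),\qquad d(u^0)\le|c|+o(1).$$
As $|c|$ is bounded away from zero, (5.1) gives $\omega_*/\sqrt2\le M/k$. This is false for large $k$.

*Case 2. $\omega_*=0$.* Start at $u^0=x(1)$. Then $d(u^0)\le2$ and $s_1\le\|y(1)\|\le2\omega$. So $s_k\le\min\{2\ell^{k-1}\omega,\,2M/k\}$, and $\sum s_k^2=o(1)$ by dominated convergence. Put
$$k_0=\lceil\delta/\omega\rceil,\qquad c_k=\exp(-i\omega(k-k_0)_+),\qquad\tilde u^k=e(c_k)+x(1)-e(1),$$
and $D_k=\|u^k-\tilde u^k\|$. Applying (3.3) at $(x(c_k),y(c_k))$, we find for $k\ge1$ that
$$\begin{aligned}D_{k+1}^2-D_k^2\le{}&\ell^2s_k^2+2s_{k+1}^2+2\omega^2+2(s_{k+1}+2\omega)\|x(c_k)-\tilde u^k\|\\&+2D_k\|\tilde u^{k+1}-\tilde u^k+y(c_k)\|.\end{aligned}$$
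The norm $\|x(c_k)-\tilde u^k\|$ is zero for $k\le k_0$ and at most $2\delta$ afterwards. The last norm is at most $2\omega$ for $k<k_0$ and at most $\omega(\delta+\omega)$ afterwards.

Let $t_0=2\pi M$ and $t_1=t_0+2\pi$. We have $D_1=s_1=o(1)$ and
$$\delta\sum_{k_0<k\le t_1/\omega}s_{k+1}\le2M\delta\log(t_1/\delta)=o(1).$$
Summation shows that $D=\max_{1\le k\le t_1/\omega}D_k$ satisfies $D^2\le o(1)+o(1)D$. Therefore $u^k=e(\exp(-i\omega k))+o(1)$, uniformly in this range.

Let $t\in\{t_0,t_0+\pi/2\}$, $k=\lceil t/\omega\rceil$ and $k'=\lceil(t+\pi)/\omega\rceil$. By (5.1),
$$2\|e(\exp(-it))\|=\|u^{k'}-u^k\|+o(1)\le\frac{2\pi M}{t}+o(1)\le1+o(1).\tag{5.5}$$
The two inequalities (5.5) contradict (4.2). $\square$

**Theorem 5.1.** *Let $K$ be a nonempty, closed, convex subset of a real Hilbert space. Let $F:K\to H$ be monotone and Lipschitz continuous, and suppose that* $\mathrm{Sol}(K,F)\ne\emptyset$. *The following are equivalent.*

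(a) *Algorithm 3.1 is linearly convergent, in the sense of (3.1), for some $\lambda>0$.*

(b) *It is linearly convergent for all sufficiently small $\lambda>0$.*

(c) VI$(K,F)$ *satisfies the error bound (2.1) and is rotation-free.*

*Proof.* Assume (c), and increase $\eta$ if necessary so that $\eta L\ge1$. Propositions 4.1(b) and 5.1 give (5.2) whenever $\lambda L\le\min\{1/M,\delta'/20\}$. This proves (b), which implies (a).

Assume (a). Then $s_k\le2Rq^{k-1}d(u^0)$, so (5.1) holds. By Proposition 5.2, the VI is rotation-free. Choose $m\geq1$ with $Rq^m\le1/2$. For every $u^0\in K$,
$$d(u^0)\le\|u^0-u^m\|+\tfrac12d(u^0)\le m\ell^ms_1+\tfrac12d(u^0).$$
Together with (2.3), this gives (2.1). $\square$

**Theorem 5.2.** *Let $K$ be a nonempty, closed, convex subset of a real Hilbert space, and let $F:K\to H$ be monotone and $L$-Lipschitz. The following are equivalent.*

(a) *There are $\lambda,M>0$ such that (5.1) holds for every solvable problem* VI$(K,F-b)$, $b\in H$, *with $d$ the distance to the solution set of that problem.*

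(b) *There is $M$ such that the same is true for every $\lambda\in\,]0,1/(ML)]$.*

(c) *$F+N_K$ is uniformly rotation-free.*

*If (c) holds with constant $\delta$, one can take $M\le C\delta^{-18}$ in (b). With this $M$ and these stepsizes, the iterates for each solvable problem converge weakly to a solution. They satisfy (5.2) if that problem has an error bound with constant $\eta$.*

*Proof.* Property (c) is unchanged when $F$ is replaced by $F-b$. Propositions 4.1(a) and 5.1 therefore give (b) and the final assertions. Clearly (b) implies (a). Under (a), Proposition 5.2 supplies one constant $\delta$ for all $b$, which is (c). $\square$

**Remark 5.1.** In Theorem 5.1, the admissible size of $\lambda L$ depends only on $\delta$ and $\eta L$, and does so polynomially. The exponents have not been optimized. For co-coercive $F$, [1] gives the much larger range $]0,2\mu[$. In Theorem 5.2, for fixed $\delta$ and $\lambda$, the number of iterations per digit of accuracy is linear in $\eta$, whereas the bound in [1] is quadratic.

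**Remark 5.2.** Co-coercivity does not imply condition (c) of Theorem 5.2. Let $J$ be the planar rotation by a right angle. The direct sum of the blocks $n^{-1}J+n^{-2}I$, $n\ge1$, is co-coercive with modulus $1/2$. By Example 4.1, it has $\delta$-rotations for every $\delta$.

## 6. Illustrations

We begin with the Arrow–Hurwicz method [18], that is, simultaneous projected gradient descent–ascent with one constant stepsize. Its mapping fails to be co-coercive already for $\Phi(x,p)=x^2/2+xp$. Du and Hu [19] proved linear convergence of primal–dual gradient steps for unconstrained problems that are strongly convex or concave on one side and have a bilinear coupling of full rank. Here the constraints and the coupling are arbitrary.

**Corollary 6.1.** *Let $K=K_1\times K_2$ be a product of nonempty, closed, convex sets in Hilbert spaces. Let $\Phi(x,p)$ be differentiable near $K$, $\gamma$-strongly convex in $x\in K_1$ and concave in $p\in K_2$. Suppose that $F=(\nabla_x\Phi,-\nabla_p\Phi)$ is $L$-Lipschitz on $K$, with $L\ge\gamma>0$, and that a saddle point exists.*

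*There is $M$, depending only on $L/\gamma$, such that for $0<\lambda\le1/(ML)$ the iterates satisfy (5.1) and converge weakly to a saddle point. For these stepsizes, the algorithm is linearly convergent if and only if (2.1) holds.*

*Proof.* By Theorems 5.1 and 5.2, it suffices to show that $F+N_K$ is uniformly rotation-free with a constant depending only on $L/\gamma$. Consider a $\delta$-rotation at $(z,b)$. After subtracting a linear function from $\Phi$ and rescaling, we have $b=0$ and $\|X\|=1$. Denote the two components of a vector by one and two primes.

The convexity assumptions give $\langle F(u)-F(\tilde u),u-\tilde u\rangle\ge\gamma\|u'-\tilde u'\|^2$. By Lemma 4.1(a) and (c), $\gamma\|a_j'-z'\|^2\le162\delta L$. Since $\|w_j-\omega(a_{j+1}-z)\|\le2\delta\omega$,
$$\|w_j'\|\le\omega\big(2\delta+\sqrt{162\delta L/\gamma}\big).$$

Let $\psi(p)=\min_{x\in K_1}\Phi(x,p)$, and let $\hat a_j$ be the minimizer for $p=a_j''$. Strong convexity gives $\|a_j'-\hat a_j\|\le\|w_j'\|/\gamma$. Concavity gives
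$$-\langle\nabla_p\Phi(\hat a_j,a_j''),a_{j+1}''-a_j''\rangle\le\psi(a_j'')-\psi(a_{j+1}'').$$
Since $w_j''+\nabla_p\Phi(a_j)\in N_{K_2}(a_j'')$ and $\|a_{j+1}-a_j\|\le2$, it follows that
$$\langle w_j,a_{j+1}-a_j\rangle\le\psi(a_j'')-\psi(a_{j+1}'')+2(1+L/\gamma)\|w_j'\|.$$
Sum over $j$ and use Lemma 4.1(b):
$$1\le8(1+L/\gamma)\big(2\delta+\sqrt{162\delta L/\gamma}\big).$$
This fails for $\delta=(\gamma/L)^3/C$ with $C$ large. $\square$

On a polytope, with a unique solution and a differentiable mapping, rotations are detected by linear algebra.

**Corollary 6.2.** *Let $K\subset\mathbb R^n$ be a polytope and let $F$ be monotone and Lipschitz. Suppose that the solution $z$ is unique, that (2.1) holds, and that $F$ has a derivative $Q$ at $z$. Let $\mathcal C$ be the intersection of $F(z)^\perp$ with the tangent cone of $K$ at $z$.*

*Algorithm 3.1 is linearly convergent for all small $\lambda$ if and only if there are no $\omega>0$ and $X\in\mathbb C^n\setminus\{0\}$ such that*
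$$\operatorname{Re}X,\ \operatorname{Im}X\in\mathcal C\cap(-\mathcal C),\qquad(Q-i\omega)X\in\mathcal C^\perp+i\,\mathcal C^\perp.\tag{6.1}$$

*Proof.* By the reduction lemma [20, Lemma 2E.4], for all small $h$ and $g$,
$$g-F(z)\in N_K(z+h)\iff g\in N_{\mathcal C}(h).$$
If (6.1) holds, take $h=t\operatorname{Re}(cX)$ and $g=t\operatorname{Re}(c(i\omega-Q)X)$. Letting $t\downarrow0$ produces $\delta$-rotations at $(z,0)$ for every $\delta$.

Conversely, take $\delta$-rotations at $(z,0)$ with $\delta\to0$. Their vectors $X$ are bounded because $K$ is bounded. Replacing $X$ by $\sqrt\delta X$ gives a $\sqrt\delta$-rotation, so we may assume $X\to0$. By Lemma 4.1(c) and (d), along a subsequence $\omega\to\omega_0>0$ and $X/\|X\|\to X_0$. Apply the reduction lemma, divide by $\|X\|$, and pass to the limit:
$$\operatorname{Re}(c(i\omega_0-Q)X_0)\in N_{\mathcal C}(\operatorname{Re}(cX_0)).$$
The choices $c=\pm1,\pm i$ give (6.1). Theorem 5.1 completes the proof. $\square$

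Finally, Brézis [21, Théorème 3.2] proved that the flow of a convex subdifferential with a zero has speed $O(1/t)$. For linear contraction semigroups, this estimate characterizes bounded analyticity [10, Section 2.5]. The next result identifies all maximal monotone operators for which it holds uniformly under constant forcing.

**Corollary 6.3.** *A maximal monotone operator $A$ on a real Hilbert space is uniformly rotation-free if and only if there is $M>0$ with the following property. For all $(z,b)\in\operatorname{gph}A$ and $u_0\in\operatorname{dom}A$, the solution of $\dot u+A(u)\ni b$, $u(0)=u_0$, satisfies*
$$\|\dot u(t)\|\le\frac Mt\|u_0-z\|\quad\text{for almost every }t>0.\tag{6.2}$$

*Proof.* Suppose that $A$ is uniformly rotation-free. Take a proximal sequence of $A-b$ with $x_0=u_0$, and put $\rho=\|u_0-z\|$. Let $\kappa\ge1$ be given by Proposition 4.1(a). For $n\ge32\kappa$, apply (4.14) to the sequence restarted at $n$, with $(x,v)=(z,0)$ and $h=\lceil n/(32\kappa)\rceil$. This gives
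$$2n\|v_{2n}\|\le128\kappa\rho+\tfrac12\,n\|v_n\|.$$
By (2.4), $\|v_k\|\le\rho$ for $k\ge1$, and $\|v_k\|$ is nonincreasing. Induction over powers of two yields $\|v_k\|\le512\kappa\rho/k$.

As $\lambda\downarrow0$, the points $x_{\lfloor t/\lambda\rfloor}$ converge to $u(t)$ [14, 21]. Hence $\|u(t)-u(s)\|\le512\kappa\rho\log(t/s)$ for $0<s<t$, which gives (6.2).

Conversely, assume (6.2) and consider a $\delta$-rotation at $(z,b)$, scaled so that $\|X\|=1$. Let $u_0=x(1)$ and $\tilde u(t)=z+\operatorname{Re}(e^{-i\omega t}X)$. By [21, Théorème 3.1], $\|\dot u\|\le\|y(1)-b\|\le2\omega$ and $\|u-z\|\le2$. Monotonicity between $(u,b-\dot u)$ and $(x(e^{-i\omega t}),y(e^{-i\omega t}))$ gives $\frac{d}{dt}\|u-\tilde u\|^2\le14\delta\omega$. Therefore
$$\|u(t/\omega)-\tilde u(t/\omega)\|^2\le\delta^2+14\delta t.$$
On the other hand, (6.2) gives $\|u((t+\pi)/\omega)-u(t/\omega)\|\le2\pi M/t$. As in (5.5), the choices $t=2\pi M$ and $t=2\pi M+\pi/2$ contradict (4.2) once $\delta$ is small enough in terms of $M$. $\square$
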